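# Identifiable Directed Gene Regulation from a Single Spatial Snapshot of Dividing Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial transcriptomics destroys the cells it measures, so regulatory dynamics must be inferred without trajectories. Least-action principles make the answer unique, but they force a symmetric latent Jacobian. We show that a proliferating tissue records the missing information. Sister cells are born at one place and separate by random motility, so spatial frequency measures the time since division. We prove that the first three correlation functions of a tissue, at one time and without lineage labels, determine the division rate and the inheritance kernel. They also determine the generator of the cell dynamics up to an explicit space of hidden symmetries. Expression may follow an ODE, an SDE or a jump process, inheritance may be noisy, and migration, division and death may depend on both expression and position. A generic noise-free nonlinear regulatory flow is identified completely. For linear feedback toward a position-dependent set-point, the data determine exactly the restriction of the feedback matrix to Kalman's controllable subspace.

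## 1 Introduction

A main purpose of profiling developing tissues is to learn which genes drive which others. Each cell is measured only once, and the distribution of cell states does not reveal circulation through those states [2]. Yet circulation is what distinguishes a directed feedback loop from descent in a landscape.

Sun and Zhang [1] model a tissue by a feedback-controlled latent flow. They prove that its feedback matrix $B$ is identifiable up to orthogonal conjugation, given marginals at all times, an isometric decoder and Benamou–Brenier optimality. However, a Benamou–Brenier velocity is a gradient, so $B=-\mathbb E[J_v]$ is symmetric under their assumptions. A latent loop such as the repressilator is excluded in advance.

We obtain directed regulation from two features that their proof does not need: spatial position and proliferation. We let growth occur through individual divisions, give cells a random motility, and use the correlations between cells in the same tissue. Motility then serves as a **clock**, because the distance between relatives reflects the age of their common ancestor. It also serves as an **input signal**, because sisters wander through different positional cues.

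Our contributions are the following. (1) We prove an identifiability theorem from one sampling time for general Markov expression dynamics, without gradient structure, isometry, stationarity or lineage tracing. (2) For deterministic regulatory flows, we show that the remaining ambiguity is finite-dimensional under a controllability condition and generically absent. (3) For linear feedback, we show that Kalman's rank condition is necessary and sufficient.

## 2 Related Work

**Identifiability from Marginals.** Guarantees based on optimal transport assume a gradient drift [1, 3]. Nguyen and Malysheva [4] replace this by a rank condition on densities with known time derivatives and known diffusion. Yu and Li [5] identify uniformly elliptic SDEs from a whole interval of marginals, for generic initial densities. Recke and Hansen [6] use one stationary law, with linear drift and non-Gaussian noise. These works use the law of a single cell. We use the joint law of up to three cells, at one time.

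**Kin and Spatial Correlations.** The idea that relatives reveal dynamics underlies kin correlation analysis [7, 8], which treats finitely many states on known pedigrees. The use of triples goes back to Chang [9]. That local reproduction turns kinship into spatial correlation is classical [10, 11], and is also discussed in [7]. The closest spatial result is Schlicke's [12], which studies the identifiability of directed linear reaction–diffusion systems from the spectrum of one snapshot. Our setting is nonlinear, nonparametric and nonstationary, and the pedigree is hidden.

**Inverse Problems and Control.** Our proof borrows the order-by-order comparison of high-frequency expansions from boundary determination [13], and the use of nonlinear interactions as probes from [14]. The rank conditions are those of Kalman [15] and Sussmann and Jurdjevic [16].

## 3 Model

A cell has state $x=(s,z)$, with position $s\in\mathbb R^k$, $k\ge2$, and latent expression state $z\in\mathcal Z$. Here $\mathcal Z$ is $\mathbb R^d$ or a subset of $\mathbb Z^d$. We write $\partial_a=\partial/\partial s_a$.

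**Latent Dynamics.** Between divisions, a cell follows a Markov process with generator

$$A=\Delta_s+u(s,z)\cdot\nabla_s+\mathcal G .$$

The Laplacian describes random motility and $u$ describes directed migration. The generator $\mathcal G$ acts on $z$ and may depend on $s$. Time is measured so that the motility coefficient equals one. If that coefficient is unknown, all rates are identified only up to a common factor. The main example is a deterministic regulatory flow $\mathcal G=v\cdot\nabla_z$, such as the following version of the feedback model of [1]:

$$\frac{dz}{dt}=v(s,z)=g(z)+B\big(M(s)-z\big). \tag{1}$$

**Division and Death.** A cell dies at rate $\delta(x)$ and divides at rate $\beta(x)$. Both daughters start at the mother's position and draw their expression states independently from a kernel $\kappa(x,\cdot)$. Exact inheritance is the case $\kappa=I$. Cells evolve independently given their initial states.

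We call $\theta=(u,\mathcal G,\beta,\delta,\kappa)$ the *mechanism*. Its mean generator and division operator are

$$L=A+\beta(2\kappa-I)-\delta,\qquad \mathcal D(f,g)=\beta\,(\kappa f)(\kappa g).$$

Let $P_tf(x)$ be the expected sum of $f$ over the cells descended from one cell at $x$ after time $t$.

**Observations.** The tissue starts from an unknown finite random set of founders, which may be arbitrarily dependent. It is observed at an unknown time $T>0$. The model therefore only has to hold for a short period before sampling. The data are the correlation functions

$$\mathcal M_n(f_1,\dots,f_n)=\mathbb E\sum_{i_1,\dots,i_n\ \mathrm{distinct}}f_1(x_{i_1})\cdots f_n(x_{i_n}),\qquad n=1,2,3,$$

where the sums run over cells alive at $T$. Write $\rho_t$ for the mean measure at time $t$, and $\rho=\rho_T=\mathcal M_1$.

Measured expression is $X=\phi(z)$ for an embedding $\phi$, which need not be isometric. We regard $z$ as a chart on the expression manifold and write competing models in the same chart. Identifying $v$ then identifies the gene velocity $v_X=J_\phi v$, which does not depend on the chart.

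**Remark 1 (Control Lens: The Spatial Spectrum Is a Transfer Function).** For illustration, take $u=0$, exact inheritance, constant rates with $r=\beta-\delta$, and $v=B(Ms-z)$ for a matrix $M$. Let $n_t$ be the mean number of cells, and set

$$Y_0=\mathbb E\sum_{j\ne l}e^{i\xi\cdot(s_j-s_l)},\qquad Y_1=\mathbb E\sum_{j\ne l}(z_j-z_l)\,e^{i\xi\cdot(s_j-s_l)} .$$

These satisfy

$$\dot Y_0=(2r-2|\xi|^2)Y_0+2\beta n_t,\qquad \dot Y_1=(2r-2|\xi|^2-B)Y_1-iBM\nabla_\xi Y_0 .$$

With $\mu=2|\xi|^2-r$, and up to terms exponentially small in $|\xi|^2$,

$$Y_1/Y_0=\frac{4i}{\mu}\,(\mu I+B)^{-1}BM\,\xi .$$

The closed-loop transfer function thus appears in a static tissue, with squared spatial frequency as its Laplace variable.

## 4 Identifiability Theory

Can two mechanisms produce the same correlation functions? They can do so **only if they differ by a hidden symmetry**. Informally, this is an infinitesimal transformation that respects cell division and continues to do so when transported by the dynamics.

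### 4.1 Assumptions & Identifiability Theorem

Let $\mathcal A$ be the algebra of smooth complex functions of $(s,z)$ each of whose derivatives, including order zero, is bounded by a polynomial in $|z|$ uniformly in $s$. For discrete $\mathcal Z$, only $s$-derivatives are taken. A sequence converges in $\mathcal A$ if each derivative converges locally uniformly under a common polynomial bound.

A *fibre operator* is a sequentially continuous linear map $\mathcal A\to\mathcal A$ that preserves real functions and commutes with multiplication by elements of $\mathcal A$ depending only on $s$.

**Assumption 1 (Regularity).** *The coefficients $u,\beta,\delta$ lie in $\mathcal A$, the rates $\beta,\delta$ are bounded, and $\inf\beta>0$. Both $\mathcal G$ and $\kappa$ are fibre operators. For each $j$, the function $P_t(1+|z|)^j$ is bounded by a polynomial in $|z|$, uniformly in $s$ and $t\le T$. For $f\in\mathcal A$,*

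$$P_tf=f+\int_0^tP_{t'}Lf\,dt' .$$

*For each $j$, the sum of $(1+|z|)^j$ over the founders has a finite third moment.*

This covers ODEs and SDEs with Lipschitz coefficients in $\mathcal A$, however degenerate the expression noise. It also covers bursts at bounded rates in $\mathcal A$ and additive inheritance noise, provided the increments have all moments.

**Assumption 2 (Heritability & Coverage).** *The operator $\kappa$ is injective on $\mathcal A$, and $\rho$ has full support.*

Call an operator $E$ a *division symmetry* if it has the form $E=c\cdot\nabla_s+H$, with $c\in\mathcal A^k$ real and independent of $s$ and $H$ a fibre operator, and

$$E\,\mathcal D(f,g)=\mathcal D(Ef,g)+\mathcal D(f,Eg)\qquad\text{for all } f,g\in\mathcal A. \tag{2}$$

With $\mathrm{ad}_LE=LE-EL$, the space of *hidden symmetries* is

$$\mathfrak h(\theta)=\{E:\ \mathrm{ad}_L^{\,n}E\text{ is a division symmetry for every }n\ge0\}.$$

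All proofs are in Appendix A.

**Theorem 1 (Identifiability from One Snapshot).** *Let two tissues with mechanisms $\theta,\theta'$ satisfy Assumption 1, and let the first satisfy Assumption 2. Their founder laws and sampling times may differ. If they have the same $\mathcal M_1,\mathcal M_2,\mathcal M_3$, then*

$$\beta'=\beta,\qquad \kappa'=\kappa,\qquad L'-L\in\mathfrak h(\theta).$$

*In particular, $\theta'=\theta$ whenever $\mathfrak h(\theta)=\{0\}$.*

### 4.2 Biological Interpretability: Directed Regulation

On $\mathcal Z=\mathbb R^d$, call inheritance *additive* if

$$\kappa f(s,z)=\int f(s,z+y)\,\nu(dy),$$

where the probability measure $\nu$ has all moments and a nowhere vanishing characteristic function. Exact inheritance and Gaussian noise both qualify. The Fourier transform shows that such a $\kappa$ is injective.

Call $v$ *controllable* if the Lie algebra generated by the fields $\mathrm{ad}_{v\cdot\nabla_z}^{\,n}\partial_a$, for $n\ge0$ and $a\le k$, spans $\mathbb R^{k+d}$ at every point. This is the strong accessibility rank condition [16] for steering expression by moving the cell.

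**Theorem 2 (Deterministic Regulatory Flows).** *In the setting of Theorem 1, suppose that $\mathcal G=v\cdot\nabla_z$ and that inheritance in $\theta$ is additive. Then $\mathcal G'=v'\cdot\nabla_z$ for some $v'$, and $w=(u'-u,\,v'-v)$ is independent of $s$. Moreover:*

*(i) If $v$ is controllable, then $w$ lies in a vector space of dimension at most $k+d$, determined by $\theta$, whose nonzero elements vanish nowhere. Hence $\theta'=\theta$ as soon as the velocities $(u,v)$ and $(u',v')$ agree at one point, such as a shared rest point.*

*(ii) Suppose that, for a dense set of $z$, the following $1+k+2d$ functions of $s$ are linearly independent:*

$$1,\qquad \partial_av_1\ \ (a\le k),\qquad \partial_{z_j}v_1\ \ (j\le d),\qquad v_j\ \ (j\le d).$$

*Then $\theta'=\theta$. For every $v_0$, this condition holds for a residual set of $v$ in $v_0+C_b^\infty$.*

When $\theta'=\theta$, the signed, directed Jacobian $\partial v_X/\partial X$ along the expression manifold is identified at every state and position. For the feedback model, the conditions become linear algebra.

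**Corollary 3 (Kalman Criterion).** *In Theorem 2, let $v$ have the form (1), and suppose that migration is known, so that $u'=u$. Write $J_v=\partial v/\partial z$.*

*(i) If the vectors $B\,\partial_aM(s)$, over all $a$ and $s$, span $\mathbb R^d$, then $J_{v'}=J_v$, whatever $g$ is.*

*(ii) Let $g=0$, $u=0$, and let $\beta,\delta$ be constant. Then $J_{v'}=-B$ on the controllable subspace*

$$\mathcal C=\operatorname{span}\{B^n\partial_aM(s):\ n\ge1,\ a\le k,\ s\in\mathbb R^k\}.$$

*Conversely, under exact inheritance, let $B'$ be any matrix that agrees with $B$ on $\mathcal C$. Then $v'=BM(s)-B'z$ produces exactly the same snapshot law from suitable founders.*

For example, take a linearized repressilator, with $B$ equal to the identity plus a positive multiple of a cyclic permutation of three genes. If the set-point of just one gene varies in space, then $\mathcal C=\mathbb R^3$, and the direction of the loop is identified.

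The stochastic part of the dynamics needs no controllability condition.

**Corollary 4 (Noise, Bursts and Discrete States).** *In the setting of Theorem 1:*

*(i) If $\mathcal Z=\mathbb R^d$ and inheritance is additive, then $\mathcal G'-\mathcal G$ is a vector field. The diffusion matrix and jump kernel are therefore identified.*

*(ii) If $\mathcal Z$ is discrete and inheritance is exact, then $\mathcal G'=\mathcal G$. Every transition rate is identified at every position.*

## 5 Discussion

**Conclusion.** Division and motility let one sampling time determine directed regulation, even when expression evolves without noise. The only geometry assumed is that of physical space. The feedback-control interpretation in [1] also acquires a precise role, since for linear feedback the identifiable part of $B$ is its action on the controllable subspace.

**Limitations and Prospects.** These are population-level results. They use joint laws of cells, which in practice require registered replicates or repeated tissue units. They rely on high spatial frequencies, which finite cell size limits, and we give no stability bound or experiment. Motility is isotropic and common to all cells, and the inheritance errors of sisters are independent. Signalling enters only through a fixed dependence on position, so direct interactions between cells remain open. Finally, Corollary 3 shows that hidden symmetries can cause real ambiguity, but we do not prove that every element of $\mathfrak h$ comes from another mechanism.

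## A Details on Identifiability Theory

### A.1 High-Frequency Expansion

An operator has *order at most $j$* if it equals $\sum_{|\alpha|\le j}H_\alpha\partial_s^\alpha$ with fibre operators $H_\alpha$. Only spatial derivatives count. Likewise, a bilinear operator has order at most $j$ if it is a finite sum of terms $\Pi(\partial_s^\alpha f,\partial_s^{\alpha'}g)$, with $|\alpha|+|\alpha'|\le j$ and $\Pi$ bilinear over functions of $s$.

The commutator $[\partial_a,H]$ of $\partial_a$ with a fibre operator is a fibre operator. Hence orders add under composition, and commuting with $\Delta_s$ raises the order by at most one.

We use test functions

$$F_j=e^{iN\xi_j\cdot s}f_j,\qquad f_j\in\mathcal A,\quad \xi_j\ne0,\quad \textstyle\sum_j\xi_j=0,$$

and let $N\to\infty$. Let $\tau$ denote time before sampling, and put $\sigma=N^2\tau$. A *layer of frequency $\xi$* is a formal series

$$e^{iN\xi\cdot s}\sum_{j\ge0}N^{-j}a_j(\sigma),$$

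where each $a_j$ is a finite sum of terms $\sigma^me^{-\mu\sigma}f$ with $m\ge0$, $\mu>0$ and $f\in\mathcal A$. On layers, $\tau^m$ times an operator of order $j$ has size $N^{j-2m}$. Its leading action replaces $\tau$ by $\sigma$ and $\nabla_s$ by $i\xi$ in the part of order $j$.

A *system* is a pair of formal series

$$L_\tau=\Delta_s+\sum_{m\ge0}\tau^mL_m,\qquad \mathcal D_\tau=\sum_{m\ge0}\tau^m\mathcal D_m,\qquad \operatorname{ord}L_m\le m+1,\quad \operatorname{ord}\mathcal D_m\le m .$$

These act on layers, with finitely many contributions to each power of $N$. At frequency $\xi$,

$$N^{-2}(\partial_\tau-L_\tau)=\partial_\sigma+|\xi|^2+O(N^{-1}). \tag{3}$$

Solving (3) recursively gives unique layers $U_j$ and $V_{23}$ such that

$$(\partial_\tau-L_\tau)U_j=0,\quad U_j(0)=F_j;\qquad (\partial_\tau-L_\tau)V_{23}=\mathcal D_\tau(U_2,U_3),\quad V_{23}(0)=0 .$$

Define a formal series of functionals on $\mathcal A$ by $\partial_\tau\omega_\tau=-\omega_\tau L_\tau$ and $\omega_0=\rho$. For two and three test functions respectively, set

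$$I_2=\int_0^\infty\omega_\tau\mathcal D_\tau(U_1,U_2)\,d\tau,\qquad I_3=\sum_{\rm cyc}\int_0^\infty\omega_\tau\mathcal D_\tau(U_1,V_{23})\,d\tau,$$

where the sum is over cyclic permutations of $(1,2,3)$. Here $\omega_\tau$ acts on layers of frequency zero, and termwise integration gives power series in $1/N$.

**Lemma 5 (Expansion).** *Under Assumption 1, $\mathcal M_2(F_1,F_2)$ and $\mathcal M_3(F_1,F_2,F_3)$ have the asymptotic expansions $2I_2$ and $4I_3$ of the constant system $(L,\mathcal D)$.*

*Proof.* For a set $I$ of indices, let $\Phi_I(\tau,x)$ be the correlation function of $(F_j)_{j\in I}$ in a clone of age $\tau$ founded at $x$. Decomposing at the division of the last common ancestor gives the many-to-few formulas (compare [17]):

$$\Phi_j=P_\tau F_j,\qquad \Phi_{23}=2\int_0^\tau P_{\tau-t}\mathcal D(\Phi_2,\Phi_3)(t)\,dt,$$

$$\Phi_{123}=2\sum_{\rm cyc}\int_0^\tau P_{\tau-t}\mathcal D(\Phi_1,\Phi_{23})(t)\,dt .$$

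These functions are bounded by polynomials in $|z|$, uniformly in $N$, $s$ and $\tau\le T$.

Fix $K$. Write $O(N^{-K})$ for an error bounded by $N^{-K}$ times such a polynomial. Truncate $U_j$ and $V_{23}$ far enough that their equations hold up to $O(N^{-K})$. Each truncation $\hat U$ is a finite sum of smooth functions of $\tau$ times elements of $\mathcal A$, so Assumption 1 gives

$$\hat U(\tau)=P_\tau\hat U(0)+\int_0^\tau P_{\tau-t}(\partial_t-L)\hat U(t)\,dt .$$

It follows first that $\Phi_j=\hat U_j+O(N^{-K})$, and then that $\Phi_{23}=2\hat V_{23}+O(N^{-K})$.

Now split $\mathcal M_n$ according to which sampled cells share a founder. A term with several founders contains a factor $\Phi_I(T)$ for a proper subset $I$ of the indices. This factor is $O(N^{-K})$, since a truncated layer is exponentially small at $\sigma=N^2T$. The moment assumption on the founders makes the whole term $O(N^{-K})$.

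For $n=2$, the remaining term is

$$2\int_0^T\rho_{T-\tau}\,\mathcal D(\hat U_1,\hat U_2)\,d\tau+O(N^{-K}).$$

For $n=3$, it is the analogous expression with $4\sum_{\rm cyc}\mathcal D(\hat U_1,\hat V_{23})$. The oscillating factors cancel, so each integrand is a finite sum of terms $N^{-j}\sigma^me^{-\mu\sigma}\rho_{T-\tau}(f)$ with $f$ independent of $N$. By Assumption 1,

$$\rho_{T-\tau}(f)=\sum_{l<K}\frac{(-\tau)^l}{l!}\rho(L^lf)+O(\tau^K),$$

which is the expansion of $\omega_\tau(f)$. Extending the integrals to infinity costs an exponentially small error. Since $K$ is arbitrary, the lemma follows. ∎

### A.2 Proof of Theorem 1

Put $Q(f,g)=\rho\,\mathcal D(f,g)$. By Assumption 2,

$$Q(f,\bar f)=\int\beta\,|\kappa f|^2\,d\rho>0\qquad\text{for } f\ne0,$$

so $Q$ is nondegenerate. Write $\lambda_j=|\xi_j|^2$ and $\Lambda=\lambda_1+\lambda_2+\lambda_3$. We use two elementary facts.

First, if $(\partial_\sigma+\lambda)a=b$ and $a(0)=0$, integration by parts gives

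$$\int_0^\infty e^{-\lambda\sigma}a\,d\sigma=\frac1{2\lambda}\int_0^\infty e^{-\lambda\sigma}b\,d\sigma . \tag{4}$$

Second, if $\ell_1,\ell_2,\ell_3$ are affine functions on the space $\xi_1+\xi_2+\xi_3=0$, then

$$\sum_j\ell_j/\lambda_j\equiv0\quad\Longrightarrow\quad \ell_1=\ell_2=\ell_3=0. \tag{5}$$

To see this, take $\xi_1=\varepsilon\zeta$ with $\zeta,\xi_2\ne0$ fixed. The other two terms stay bounded as $\varepsilon\to0$. Thus $\ell_1$ is affine in $\varepsilon$ and $O(\varepsilon^2)$, so it vanishes. The same argument applies to $\ell_2$ and $\ell_3$.

**Lemma 6 (First Discrepancy).** *Let $n\ge1$, $p\in\{0,1\}$ and $r\le2$. Suppose that the system $(L+R,\mathcal D+\mathcal S)$ has the same series $I_2,I_3$ as $(L,\mathcal D)$ for all test functions, where*

$$R=\frac{\tau^n}{n!}\sum_{j\ge0}\tau^jR_j,\qquad \mathcal S=\frac{\tau^n}{n!}\sum_{j\ge0}\tau^j\mathcal S_j,\qquad \operatorname{ord}R_j\le r+j,\quad \operatorname{ord}\mathcal S_j\le p+j .$$

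*(a) If $r<p+2$, then the part of $\mathcal S_0$ of order $p$ vanishes.*

*(b) If $p=0$, $r=2$, and the second-order part of $R_0$ is $\sum\alpha_{ab}\partial_a\partial_b$ for a real symmetric matrix $\alpha$ of functions in $\mathcal A$, then $\alpha$ is a multiple of the identity at every point.*

*Proof.* The perturbation changes the operator (3) by $O(N^{r-2-2n})$ and changes $\mathcal D$ by $O(N^{p-2n})$. It changes $\omega$ by $O(\tau^{n+1})=O(N^{-2n-2})$. The first possible change in $I_2$ or $I_3$ is therefore obtained by inserting the leading symbol of $\mathcal S_0$ or $R_0$ once into the leading-order expression. In that expression, $U_j$ has amplitude $e^{-\lambda_j\sigma}f_j$.

(a) Only $\mathcal S_0$ contributes at relative order $N^{p-2n}$. Let $\Pi_{\xi,\eta}$ be its symbol of order $p$. The change in $I_2$ is

$$(2|\xi|^2)^{-n-1}\rho\,\Pi_{\xi,-\xi}(f_1,f_2),$$

so $\rho\,\Pi_{\xi,-\xi}=0$ as a bilinear form. Consequently, inserting $\Pi$ at the outer division in $I_3$ contributes nothing. By (4), inserting it at the inner division contributes

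$$\frac1{2\Lambda^{n+1}}\sum_{\rm cyc}\frac{Q\big(f_1,\Pi_{\xi_2,\xi_3}(f_2,f_3)\big)}{\lambda_1}.$$

This must vanish. The numerators are affine in the frequencies, so (5) and the nondegeneracy of $Q$ give $\Pi=0$.

(b) Write $\alpha(\xi)=\xi^\top\alpha\xi$ and $\lambda=|\xi|^2$. At relative order $N^{-2n}$, the amplitude of $U_j$ changes by

$$-\frac{\sigma^{n+1}}{(n+1)!}\,e^{-\lambda\sigma}\alpha(\xi)f_j .$$

Equality of the series $I_2$ therefore gives

$$\rho\,\mathcal S_0(f,g)=\frac{Q(\alpha(\xi)f,g)+Q(f,\alpha(\xi)g)}{2|\xi|^2}.$$

Take unit vectors $\xi,\eta$ and put $\gamma=\alpha(\xi)-\alpha(\eta)$. Subtracting the two identities, with $f=\gamma$ and $g=1$, gives $Q(\gamma^2,1)+Q(\gamma,\gamma)=0$. Both terms are nonnegative, so $\gamma=0$. ∎

**Lemma 7 (Operators That Pass Through Division).** *If a fibre operator $C$ satisfies $\mathcal D(Cf,g)=C\mathcal D(f,g)$ for all $f,g$, then $C$ is multiplication by a real function in $\mathcal A$.*

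*Proof.* Since $\mathcal D$ is symmetric, $\mathcal D(Cf,1)=\mathcal D(f,C1)$. Thus $\kappa Cf=c\,\kappa f$ with $c=\kappa C1$, and so $C\mathcal D(f,g)=c\,\mathcal D(f,g)$.

Apply this to $\beta=\mathcal D(1,1)$ and $c\beta=\mathcal D(C1,1)$ to get $C\beta=c\beta$ and $C(c\beta)=c^2\beta$. Applying $\kappa$ then gives $\kappa(c\beta)=c\,\kappa\beta$ and $\kappa(c^2\beta)=c^2\kappa\beta$. Hence, for every mother state $x$,

$$\int\beta(y)\,\big(c(y)-c(x)\big)^2\,\kappa(x,dy)=0 .$$

Daughters therefore inherit the value of $c$ almost surely. It follows that $\kappa(cf)=c\,\kappa f=\kappa Cf$, and injectivity gives $Cf=cf$. ∎

We now prove the theorem. The two tissues share $\rho$, and by Lemma 5 they share $I_2$ and $I_3$.

**Step 1: Division and Inheritance.** By (4), the leading terms are

$$I_2=N^{-2}\frac{Q(f_1,f_2)}{2\lambda_1}+\cdots,\qquad I_3=N^{-4}\sum_{\rm cyc}\frac{Q(f_1,\mathcal D(f_2,f_3))}{2\lambda_1\Lambda}+\cdots .$$

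The first gives $Q'=Q$. The second, with (5), gives $\mathcal D'=\mathcal D$. Evaluating at $(1,1)$ and $(f,1)$ yields $\beta'=\beta$ and $\kappa'=\kappa$.

**Step 2: A Moving Frame.** Put $E_j=\mathrm{ad}_L^{\,j}(L'-L)$. We prove the following for all $n\ge1$ by induction:

> $(\mathrm H_n)$ The operators $E_0,\dots,E_{n-2}$ are division symmetries, and $E_{n-1}$ has order at most one.

The case $n=1$ holds because $L$ and $L'$ contain the same Laplacian. Assume $(\mathrm H_n)$, and define formal series by

$$G=\sum_{j<n}\frac{\tau^j}{j!}E_j,\qquad \partial_\tau\Psi=-G\Psi,\qquad \Psi(0)=I .$$

The coefficient of $\tau^m$ in $\Psi^{\pm1}$ has order at most $m$, so $\Psi^{\pm1}$ act on layers. Set

$$L+R=\Psi L'\Psi^{-1}-G,\qquad (\mathcal D+\mathcal S)(f,g)=\Psi\mathcal D(\Psi^{-1}f,\Psi^{-1}g).$$

For a bilinear operator $\Pi$, write

$$(E\star\Pi)(f,g)=\Pi(Ef,g)+\Pi(f,Eg)-E\,\Pi(f,g).$$

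Both $R$ and $\mathcal S$ vanish at $\tau=0$. Differentiate their definitions, using $[L,E_j]=E_{j+1}$ and $E_j\star\mathcal D=0$ for $j\le n-2$. This gives

$$\partial_\tau R=\frac{\tau^{n-1}}{(n-1)!}E_n-[G,R],\qquad \partial_\tau\mathcal S=\frac{\tau^{n-1}}{(n-1)!}\,E_{n-1}\star\mathcal D+G\star\mathcal S .$$

Every coefficient of $G$ has order at most one. Solving these equations recursively shows that $R$ and $\mathcal S$ have the form in Lemma 6, with

$$R_0=E_n,\qquad \mathcal S_0=E_{n-1}\star\mathcal D,$$

for any bounds $r\ge\operatorname{ord}R_0$ and $p\ge\operatorname{ord}\mathcal S_0$. Initially we may take $r=2$ and $p=1$. In particular, $(L+R,\mathcal D+\mathcal S)$ is a system.

The layers and functional of this system are $\Psi U_j'$, $\Psi V_{23}'$ and $\omega'\Psi^{-1}$, where primes refer to $(L',\mathcal D)$. The factors $\Psi$ cancel in $I_2$ and $I_3$. These series therefore equal those of $(L,\mathcal D)$, and Lemma 6 applies.

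**Step 3: The Spatial Part.** Write $E_{n-1}=\sum_aC_a\partial_a+H$ with fibre operators $C_a,H$. The first-order symbol of $\mathcal S_0$ is $i$ times

$$\mathcal D(\xi\cdot Cf,g)+\mathcal D(f,\eta\cdot Cg)-(\xi+\eta)\cdot C\,\mathcal D(f,g).$$

It vanishes by Lemma 6(a) with $(p,r)=(1,2)$. By Lemma 7, each $C_a$ is multiplication by a real function $c_a\in\mathcal A$. We may now take $p=0$.

Multiplications by $c_a$ and $u_b$ commute. Hence the second-order part of $E_n=[L,E_{n-1}]$ comes only from the Laplacian, and equals

$$\sum_{a,b}(\partial_ac_b+\partial_bc_a)\,\partial_a\partial_b .$$

By Lemma 6(b), $c(\cdot,z)$ is a conformal Killing field on $\mathbb R^k$ for each $z$. Such a field is an entire holomorphic function if $k=2$, and a polynomial of degree at most two if $k\ge3$. It is bounded because $c_a\in\mathcal A$, so it is constant. Thus $c$ is independent of $s$, and $E_n$ has order at most one.

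**Step 4: Closing the Induction.** Lemma 6(a) now applies with $(p,r)=(0,1)$ and gives $E_{n-1}\star\mathcal D=0$. So $E_{n-1}$ is a division symmetry, which proves $(\mathrm H_{n+1})$. Hence $L'-L\in\mathfrak h(\theta)$.

Finally, suppose $L'=L$. The first-order spatial coefficient of $L$ determines $u$, the identity $L1=\beta-\delta$ determines $\delta$, and the remainder determines $\mathcal G$. So $\theta'=\theta$. ∎

### A.3 Structure of Division Symmetries and Proof of Corollary 4

Let $E=c\cdot\nabla_s+H$ be a division symmetry. Put

$$\psi=\kappa E1,\qquad \Theta f=\beta^{-1}E(\beta f)-2\psi f .$$

Taking $g=1$ in (2) gives $\kappa E=(\Theta+\psi)\kappa$. Substituting this back into (2) gives

$$\Theta(FG)=F\,\Theta G+G\,\Theta F\qquad\text{for }F,G\in\kappa\mathcal A. \tag{6}$$

**Lemma 8.** *Under additive inheritance, $\Theta$ is a vector field $w=c\cdot\nabla_s+y\cdot\nabla_z$. Under exact inheritance on a discrete space, $\Theta=w=c\cdot\nabla_s$. In both cases,*

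$$E=w-w\log\beta+2\psi,\qquad \kappa E=(w+\psi)\kappa,\qquad [\beta\kappa,E]=-\beta\psi\kappa . \tag{7}$$

*Proof.* Under additive inheritance, $\kappa\mathcal A$ contains every $e_\zeta=e^{i\zeta\cdot z}$. By (6), $\Theta e_\zeta/e_\zeta$ is additive in $\zeta$ at each point. It is also continuous in $\zeta$, so it equals $i\zeta\cdot y$ for some $y\in\mathcal A^d$. This $y$ is real because $\Theta$ preserves real functions.

The fibre operator $\Theta-w$ therefore kills all trigonometric polynomials in $z$ with coefficients depending on $s$. We extend this by continuity in three stages. Fourier series give all functions periodic in $z$. Periodization with growing period gives all functions compactly supported in $z$. Cutoffs then give all of $\mathcal A$.

In the discrete case, $\Theta_0=\Theta-c\cdot\nabla_s$ is a fibre operator that satisfies (6) on all of $\mathcal A$. Let $e$ be the indicator of $\{z=z_0\}$. Since $e^2=e$, we have $\Theta_0e=0$. Hence

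$$e\,\Theta_0f=\Theta_0(ef)=f(\cdot,z_0)\,\Theta_0e=0,$$

and so $\Theta_0=0$.

The identities (7) follow from $E=\beta(w+2\psi)\beta^{-1}$ and $\kappa E=(\Theta+\psi)\kappa$. ∎

Apply Lemma 8 to $E=L'-L=A'-A+\delta-\delta'$. Since $A1=A'1=0$, we obtain $A'-A=w$. This proves both parts of Corollary 4. ∎

### A.4 Proof of Theorem 2

By Corollary 4, $\theta'$ is also a flow. Apply Lemma 8 to each $E_n$, obtaining vector fields $w_n$ and functions $\psi_n$, with $w_0=w$.

**Step 1: Removing the Inheritance Kernel.** We claim that $\beta E_n\beta^{-1}=w_n$. If $\kappa=I$, then (7) gives $\psi_n=w_n\log\beta$ and $E_n=w_n+\psi_n$, which is the claim.

If $\kappa\ne I$, then (7) gives

$$E_{n+1}=[L-2\beta\kappa,E_n]-2\beta\psi_n\kappa .$$

All terms except the last are differential operators, whereas $\kappa$ is nonlocal at every point. Hence $\psi_n=0$. Injectivity of $\kappa$ gives $E_n1=0$, so $w_n\beta=0$ and $E_n=w_n$. The claim follows, and in this case $w_n$ commutes with both $\beta$ and $\kappa$.

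**Step 2: Commutation Relations.** Define

$$b=(u-2\nabla_s\log\beta)\cdot\nabla_s+v\cdot\nabla_z .$$

Conjugating $E_{n+1}=[L,E_n]$ by $\beta$ gives, in both cases,

$$w_{n+1}=[\Delta_s,w_n]+[b,w_n]+(\text{a multiplication operator}).$$

The coefficients of $\partial_a\partial_{z_j}$ must vanish, so the expression components of $w_n$ are independent of $s$. Its spatial components are independent of $s$ by Theorem 1. Therefore $[w_n,\partial_a]=0$ and $w_{n+1}=[b,w_n]$.

The Jacobi identity gives $[w_n,[b,Y]]=[b,[w_n,Y]]-[w_{n+1},Y]$. By induction on $m$,

$$[w_n,\mathrm{ad}_b^{\,m}\partial_a]=0\qquad\text{for all } n,m\ge0. \tag{8}$$

**Step 3: Controllable Flows.** By (8), $w$ commutes with the Lie algebra $\mathfrak a$ generated by the fields $\mathrm{ad}_b^{\,m}\partial_a$. The $C^\infty$-module generated by $\mathfrak a$ is the smallest one that contains the $\partial_a$ and is closed under brackets and under $\mathrm{ad}_b$. Any module containing the $\partial_a$ contains $b-v\cdot\nabla_z$, so replacing $b$ by $v\cdot\nabla_z$ gives the same module. Controllability thus implies that $\mathfrak a$ spans every tangent space.

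The zero set of a field commuting with $\mathfrak a$ is invariant under the local flows of $\mathfrak a$. Compositions of these flows reach a neighbourhood of any starting point, so the zero set is open. It is also closed. Evaluation at any point is therefore injective on the space of such fields, which proves (i).

**Step 4: Generic Flows.** Write $w=(c(z),y(z))$. The $i$th expression component of (8), with $n=0$ and $m=1$, reads

$$\partial_a\Big(c\cdot\nabla_sv_i+y\cdot\nabla_zv_i-v\cdot\nabla_zy_i\Big)=0\qquad\text{for all } a. \tag{9}$$

For $i=1$ and fixed $z$, the expression in parentheses is constant in $s$. The independence assumption gives $c(z)=y(z)=0$ on a dense set. Hence $w=0$, and Step 1 gives $L'=L$.

For genericity, fix $z$ and $1+k+2d$ distinct positions. The determinant of the listed functions at these positions is a nonzero polynomial in the 1-jets of $v$ there. These jets can be varied freely by compactly supported perturbations. So the determinant is nonzero on an open dense subset of the affine Fréchet space $v_0+C_b^\infty$. Intersecting over rational $z$ proves (ii). ∎

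### A.5 Proof of Corollary 3

Since $u'=u$, we have $c=0$ and $y=v'-v$. For the model (1), equation (9) becomes $J_y\,B\,\partial_aM(s)=0$. This proves (i).

In (ii), $b=B(M(s)-z)\cdot\nabla_z$, and for $m\ge1$,

$$\mathrm{ad}_b^{\,m}\partial_a=-\big(B^m\partial_aM(s)\big)\cdot\nabla_z .$$

By (8), $J_y$ vanishes on $\mathcal C$.

For the converse, give both tissues the same genealogy and the same spatial paths. This is possible because neither depends on expression. Along a lineage with spatial path $s_t$ and founder state $z_0$,

$$z_T=e^{-TB}z_0+h_B+\int_0^Te^{-(T-t)B}\,B\big(M(s_t)-M(0)\big)\,dt,$$

where $h_K=\int_0^Te^{-tK}BM(0)\,dt$. The same formula holds for $v'$, with $B'$ in the exponentials and $h_{B'}$ in place of $h_B$.

The vector $B(M(s_t)-M(0))$ lies in $\mathcal C$. This subspace is invariant under $B$, and $B'=B$ on it, so the two path integrals coincide. Give the corresponding founder in the second tissue the state

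$$z_0'=e^{TB'}\big(e^{-TB}z_0+h_B-h_{B'}\big).$$

Then every cell has the same position and expression at time $T$ in both tissues. ∎
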